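\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}

\newcommand\K{\mathbf{K}}\newcommand\I{\mathbf{I}}
\newcommand\D{\mathbf{D}}\newcommand\E{\mathbf{E}}
\newcommand\ch{\mathcal{H}}\newcommand\IP{\textbf{IP}}
\newcommand\N{\mathbb{N}}\newcommand\IS{\{0,1\}^\infty}
\newcommand\lea{<^+}

\title{On the Algorithmic Sampling of Physical Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Independence Postulate (IP) limits the information that physical sequences have about mathematical ones. Using Levin's 1974 definition of information, we prove that every sequence with finite information about the jump of the halting sequence is the output of one fixed algorithm on a Martin-L\"of random seed that does not compute the halting sequence. In this sense IP implies that all sampling is algorithmic. The result extends the covering theorem for K-trivial sets. We also construct a sequence that obeys IP but is not K-trivial relative to any 2-random sequence.
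\end{abstract}

\section{Introduction}
A sampling method is algorithmic if its observations are computed from a seed of random bits. Such methods must produce anomalies \cite{Eps21}. In \cite{Eps23}, Epstein uses the Independence Postulate (\IP) to reach the same conclusion for observations with no known algorithm behind them. This raises a basic question: how far beyond algorithmic sampling does \IP\ allow a sequence to go?

The seed has to be restricted, because every sequence is computed from some Martin-L\"of random seed \cite{Kuc85,Gac86}. A natural restriction is that the seed be \emph{incomplete}, meaning that it does not compute the halting sequence $\ch$. An incomplete random seed cannot produce, for example, a consistent completion of Peano Arithmetic \cite{Ste06}. We show that such seeds can produce everything that \IP\ allows. As in \cite{Eps23}, information is measured as in \cite{Lev74}.

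Theorem \ref{thr:main} gives one algorithm $\Phi$ and one random sequence $Z$ with the following property. If $\alpha$ has finite information about $\ch'$, the jump of $\ch$, then $\alpha=\Phi(Z,R)$ for some $R$ such that the seed $Z\oplus R$ is random and incomplete. The randomness deficiency of $R$ is at most that information plus a constant. \IP\ applies to $\ch'$ just as it does to $\ch$. For our fixed $Z$, finite information about $\ch$ alone is not enough (Proposition \ref{prp}).

The fixed half $Z$ of the seed is needed, because noncomputable K-trivial sequences obey \IP. One might expect these to be the only obstacle to sampling with fair coins. Theorem \ref{thr:beyond} shows that they are not: some sequence obeys \IP\ and is not K-trivial relative to any 2-random sequence.

\section{Related Work}
The postulate is due to Levin \cite{Lev84,Lev13}. For a different definition of information, he proved that a sequence obeying \IP\ can be completed to one that is random for a computable measure and still obeys \IP\ \cite{Lev84}; see also \cite{Lev22b}. This is the closest earlier result in its aim. That definition excludes all noncomputable definable sequences. The 1974 definition does not, since every K-trivial sequence has bounded information about all sequences (see \cite{HW12} for related examples). So a different argument is needed.

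The covering theorem says that an incomplete random sequence computes every K-trivial sequence. It answered a question of Stephan by combining \cite{BGK16} with \cite{DM15}; see \cite{BDG14}. Theorem \ref{thr:main} extends it from the countably many K-trivial sequences to all sequences that obey \IP. We take $Z$ and its test from those papers. The rounding in Lemma \ref{lmm:alloc} is Levin's \cite{Lev22a,BS23}. The main new step is the estimate in Lemma \ref{lmm:flow}. Theorem \ref{thr:beyond} uses Nies's cost functions \cite{Nie05,Nie17}.

Bienvenu and Porter \cite{BP16} proved two separate theorems about members of deep $\Pi^0_1$ classes. No incomplete random sequence computes them, and they have infinite information about $\ch$. Corollary \ref{cor:transfer} shows that, with $\ch'$ in place of $\ch$, the first property implies the second for every sequence.

\section{Conventions}
The length of a string $x$ is $\|x\|$, the empty string is $\emptyset$, and $\alpha[n]$ is the $n$-bit prefix of $\alpha$. A string counts as an extension of itself. The uniform measure on $\IS$ is $\lambda$. We write $\lea f$ for $<f+O(1)$. The prefix complexity of $x$ with oracle $\beta$ is $\K(x|\beta)$. For strings $x,y$ put $\I(x:y)=\K(x)+\K(y)-\K(x,y)$ and $\I(x;\beta)=\K(x)-\K(x|\beta)$.

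\begin{dff}[\cite{Lev74}]
For $\alpha,\beta\in\IS$, $\;\I(\alpha:\beta)=\log\sum_{x,y}2^{\I(x:y)-\K(x|\alpha)-\K(y|\beta)}$.
\end{dff}

Keeping only the term $x=y=\alpha[n]$ gives
\begin{equation}\label{eq:prefix}
\I(\alpha[n];\beta)-\K(n)\lea\I(\alpha:\beta).
\end{equation}
Suppose a measure $\nu$ satisfies $\int2^{-\K(x|\alpha)}d\nu(\alpha)\le c\,2^{-\K(x)}$ for all $x$. Then, uniformly in $\beta$,
\begin{equation}\label{eq:cons}
\int2^{\I(\alpha:\beta)}d\nu(\alpha)\le c\sum_y2^{\K(y)-\K(y|\beta)}\sum_x2^{-\K(x,y)}=O(c).
\end{equation}

\noindent\IP: \emph{If $\alpha$ has a $k$-bit physical address and $\beta$ is defined by an $n$-bit mathematical statement, then $\I(\alpha:\beta)\lea k+n$.}
\medskip

Statements are self-delimiting and belong to a fixed language. We say that $\alpha$ \emph{obeys} \IP\ if there is one $k$ for which this inequality holds for all definable $\beta$.

The deficiency of $R\in\IS$ relative to $\beta$ is $\D(R|\beta)=\sup_n\,(n-\K(R[n]\,|\,\beta))$. It satisfies $\int2^{\D(R|\beta)}d\lambda(R)\le1$. The sequence $R$ is (Martin-L\"of) \emph{random} relative to $\beta$ if $\D(R|\beta)<\infty$, and \emph{2-random} if it is random relative to $\ch$. A sequence $\alpha$ is \emph{K-trivial relative to $R$} if $\K(\alpha[n]\,|\,R)\lea\K(n|R)$ for all $n$. When no oracle is named, the empty one is meant.

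Enumerate the halting programs $p_0,p_1,\dots$ of the universal machine without repetition. Put $\delta_n=2^{-\|p_n\|}$, $\Omega_n=\sum_{i\le n}\delta_i$ and $\Omega=\lim\Omega_n$. The real $\Omega$ is random, and $\K(n)\lea-\log\delta_n$. The halting probability with oracle $\alpha$ is $\Omega^\alpha$.

We use the following standard facts and their relativizations \cite{DH10}: the coding theorem; van Lambalgen's theorem; that an integrable, lower semicomputable, nonnegative function is finite at every random sequence; and that a sequence computable from a set of oracles of positive measure is computable.

\section{Results}
\subsection{Sampling from an incomplete seed}

The first lemma collects results of \cite{DM15,BGK16}, summarized in \cite{BDG14}. This form of the test appears in \cite[Section 1]{GMNT}.

\begin{lmm}\label{lmm:Z}
There are a random sequence $Z$, a constant $C\in\N$, and uniformly effectively open sets $G_0\supseteq G_1\supseteq\cdots$ such that
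\[
Z\le_T\ch,\qquad \ch\not\le_TZ,\qquad Z\in\bigcap_nG_n,\qquad\lambda(G_n)<C(\Omega-\Omega_n).
\]
Moreover, every sequence that is random relative to $Z$ is 2-random.
\end{lmm}

Fix this $Z$. The test lets each seed $Y$ choose a deadline $h^Y(n)$ for each length $n$, so that early deadlines are unlikely.

\begin{lmm}\label{lmm:clock}
There are nondecreasing functions $h^Y:\N\to\N\cup\{\infty\}$, for $Y\in\IS$, with $h^Y(n)>n$ and $h^Z$ everywhere finite, such that $\{Y:h^Y(n)\le s\}$ is a clopen set computable from $n,s$, and
\[
\lambda\{Y:h^Y(n)\le s\}\le C\sum_{n<i\le s}\delta_i.
\]
\end{lmm}
\begin{proof}
Enumerate $G_n$ as an increasing union of clopen sets, starting with the empty set. For $s>n$, let $G_{n,s}$ be the last of the first $s$ of these sets whose measure is at most $C(\Omega_s-\Omega_n)$. The sets $G_{n,s}$ increase with $s$. Their union is $G_n$, because the bound in Lemma \ref{lmm:Z} is strict. Let $h^Y(n)$ be the least $s>n$ with $Y\in\bigcap_{i\le n}G_{i,s}$, or $\infty$ if there is none.
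\end{proof}

Give each string the \emph{capacity} $P(x)=2^{-\K(x)}/\delta_{\|x\|}$. A \emph{cut} above $x$ is a finite prefix-free set of extensions of $x$ that contains a prefix of every infinite extension of $x$. For $s\ge\|x\|$, let $F(x,s)$ be the least total capacity of a cut above $x$ whose strings have length at most $s$. Thus
\[
F(x,\|x\|)=P(x),\qquad F(x,s)=\min\{P(x),\,F(x0,s)+F(x1,s)\}\quad(s>\|x\|).
\]
The function $F$ is lower semicomputable and nonincreasing in $s$. Put $F(x,\infty)=0$, and define
\[
Q^Y(x)=F(x,h^Y(\|x\|)),\qquad S^Y(x)=\sup_A\sum_{y\in A}Q^Y(y),
\]
where $A$ ranges over the finite prefix-free sets of extensions of $x$. Then $S^Y(x)\ge Q^Y(x)$ and $S^Y(x)\ge S^Y(x0)+S^Y(x1)$. The next lemma shows that $S^Z$ is a semimeasure, up to a constant factor.

\begin{lmm}\label{lmm:flow}
$S^Z(\emptyset)<\infty$.
\end{lmm}
\begin{proof}
For $s>\|x\|$ define the \emph{overflow}
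\[
e(x,s)=F(x0,s)+F(x1,s)-F(x,s)=\max\{0,\,F(x0,s)+F(x1,s)-P(x)\},
\]
and put $e(x,\infty)=0$. The second expression shows that $e$ is nonnegative and nonincreasing in $s$. The first expression telescopes: $\sum_{\|x\|<s}e(x,s)\le\sum_{\|x\|=s}P(x)$. Hence
\begin{equation}\label{eq:tele}
\sum_s\delta_s\sum_{\|x\|<s}e(x,s)\le\sum_x2^{-\K(x)}\le1.
\end{equation}

Let $n=\|x\|$. Since $h^Y(n+1)\ge h^Y(n)>n$, we have
\[
Q^Y(x0)+Q^Y(x1)\le Q^Y(x)+e(x,h^Y(n)).
\]
Summing this over the proper prefixes of the members of a finite prefix-free set gives
\begin{equation}\label{eq:root}
S^Y(\emptyset)\le P(\emptyset)+\sum_xe(x,h^Y(\|x\|)).
\end{equation}

For $u>0$, the integers $s>n$ with $e(x,s)>u$ form an initial segment of $\{n+1,n+2,\dots\}$. So Lemma \ref{lmm:clock} gives
\[
\lambda\{Y:e(x,h^Y(n))>u\}\le C\sum_{s>n,\;e(x,s)>u}\delta_s.
\]
Integrating over $u$ yields $\int e(x,h^Y(n))\,d\lambda(Y)\le C\sum_{s>n}\delta_se(x,s)$. By (\ref{eq:tele}) and (\ref{eq:root}),
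\[
\int S^Y(\emptyset)\,d\lambda(Y)\le P(\emptyset)+C.
\]

The overflows need not be lower semicomputable, but $Y\mapsto S^Y(\emptyset)$ is, because $F$ is lower semicomputable and the sets $\{Y:h^Y(n)=s\}$ are computable clopen sets. So it is finite at the random sequence $Z$.
\end{proof}

\begin{lmm}\label{lmm:alloc}
There are a constant $L$ and clopen sets $V_x\subseteq\IS$ such that $V_{x0}$ and $V_{x1}$ are disjoint subsets of $V_x$, and $\lambda(V_x)\ge Q^Z(x)/L$. The oracle $Z$ enumerates the sets $V_x$ uniformly, and $\ch'$ computes a finite description of $V_x$ from $x$.
\end{lmm}
\begin{proof}
Define $S_t$ like $S^Z$, but use the $t$-step approximation of $\K$ and only strings of length at most $t$. These functions are rational and $Z$-computable, increase to $S^Z$, and satisfy $S_t(x)\ge S_t(x0)+S_t(x1)$. For $\|x\|=n$ put
\[
T_t(x)=4^{-n}\left(\lfloor4^nS_t(x)\rfloor+2\right).
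\]
Then $T_t(x0)+T_t(x1)\le S_t(x)+4^{-n}\le T_t(x)$. By Lemma \ref{lmm:flow}, $T_t(x)$ is a bounded nondecreasing sequence of multiples of $4^{-n}$. So it is eventually constant, and its limit is at least $S^Z(x)$.

Let $L\ge S^Z(\emptyset)+2$ be a power of two, and start with all $V_x$ empty. At stage $t$, go through the strings of length at most $t$ in order of length. Enlarge each $V_x$ to a clopen set of measure $T_t(x)/L$ that lies inside the set of its parent and is disjoint from the set of its sibling. The inequality for $T_t$ guarantees that there is room. Each $V_x$ is enlarged finitely often, so the jump $Z'\le_T\ch'$ finds its final value.
\end{proof}

Let $\Phi(Z,R)$ be the algorithm that runs this enumeration and extends its output to $x$ whenever it finds that $R\in V_x$. These strings $x$ are prefixes of one another, so $\Phi$ is well defined.

\begin{thr}\label{thr:main}
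Let $\beta\ge_T\ch'$, and let $\alpha\in\IS$ be such that
\[
k=\sup_n\,\bigl(\I(\alpha[n];\beta)-\K(n)\bigr)
\]
is finite. This holds, with $k\lea\I(\alpha:\beta)$, whenever $\I(\alpha:\beta)<\infty$. Then there is $R\in\IS$ with
\[
\Phi(Z,R)=\alpha\qquad\text{and}\qquad\D(R|\beta)\lea k,
\]
and the seed $Z\oplus R$ is random and does not compute $\ch$. The constant in the deficiency bound depends only on the reduction of $\ch'$ to $\beta$.
\end{thr}
\begin{proof}
The bound $k\lea\I(\alpha:\beta)$ is (\ref{eq:prefix}). For $c\in\N$ let $U_c=\{R:\D(R|\beta)\ge c\}$. Then $\sum_c2^c\lambda(U_c)\le2$. Write $U_c$ as an increasing union of clopen sets $U_{c,t}$, uniformly computable from $\beta$.

Let $W_c$ be the set of minimal strings $x$ with $V_x\subseteq U_{c,\|x\|}$. It is prefix-free and uniformly computable from $\beta$. The sets $V_x$ with $x\in W_c$ are disjoint, so $\sum_{x\in W_c}Q^Z(x)\le L\lambda(U_c)$.

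The oracle $\beta$ computes $\K$ and $h^Z$. So for each $x\in W_c$ it finds a cut above $x$ of total capacity $Q^Z(x)$. Let $\Gamma_c$ be the union of these cuts. The function
\[
q(y)=P(y)\sum_{c\,:\,y\in\Gamma_c}2^c
\]
is lower semicomputable relative to $\beta$, and $\sum_yq(y)\le2L$. By the coding theorem, each $y\in\Gamma_c$ satisfies
\[
\K(y|\beta)\lea\K(y)+\log\delta_{\|y\|}-c\lea\K(y)-\K(\|y\|)-c.
\]
In other words,
\begin{equation}\label{eq:cut}
y\in\Gamma_c\quad\Longrightarrow\quad c\lea\I(y;\beta)-\K(\|y\|).
\end{equation}

Every $R\in\bigcap_nV_{\alpha[n]}$ has $\Phi(Z,R)=\alpha$. Suppose this intersection is contained in $U_c$. By compactness, $V_{\alpha[n]}\subseteq U_{c,n}$ for all large $n$. Then $\alpha$ has a prefix in $W_c$, and hence a prefix in $\Gamma_c$. By (\ref{eq:cut}), $c\lea k$. The case $n=0$ shows that $k$ is bounded below by a constant. So for some $c\lea k$ the intersection contains a point $R\notin U_c$. This proves the deficiency bound.

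The sequence $R$ is random relative to $Z$, so $Z\oplus R$ is random by van Lambalgen's theorem. For an oracle algorithm $\Psi$, let $O_n$ be the set of $X$ such that $\Psi(Z,X)$ outputs an extension of $\ch[n]$. These sets decrease and are uniformly effectively open relative to $\ch$. Their intersection is null, because $\ch\not\le_TZ$. The oracle $\ch'$ computes their measures, so it can select a subsequence that is a Martin-L\"of test relative to $\beta$. Therefore $R\notin\bigcap_nO_n$, and $Z\oplus R$ does not compute $\ch$.
\end{proof}

Let $\alpha$ encode a series of observations with a $k$-bit physical address. A short statement defines $\ch'$, so \IP\ gives $\I(\alpha:\ch')\lea k$. By Theorem \ref{thr:main}, the observations are computed by $\Phi$ from an incomplete random seed $Z\oplus R$ with $\D(R|\ch')\lea k$. Thus every impossibility theorem for incomplete random seeds is also a consequence of \IP.

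\begin{cor}\label{cor:transfer}
If no incomplete random sequence computes $\alpha$, then $\I(\alpha:\ch')=\infty$.
\end{cor}

For example, the corollary applies to completions of Peano Arithmetic \cite{Ste06}. It also applies to the deep classes of \cite{BP16}, which include classes of large sets of incompressible strings, that is, of samples without anomalies. These instances were known from direct arguments, even with $\ch$ in place of $\ch'$. The corollary gives one reason for all of them.

Two natural strengthenings of Theorem \ref{thr:main} fail. A random sequence is \emph{Oberwolfach random} if no test $(G_n)$ of the kind in Lemma \ref{lmm:Z} captures it. Such sequences are incomplete, and they include the 2-random ones.

\begin{prp}\label{prp}\leavevmode
\begin{enumerate}
\item Some $\alpha$ with $\sup_\beta\I(\alpha:\beta)<\infty$ is computed by no Oberwolfach random sequence.
\item Some $\alpha$ with $\I(\alpha:\ch)<\infty$ satisfies $\ch\le_TZ\oplus\alpha$. So no incomplete seed of the form $Z\oplus R$ computes it.
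\end{enumerate}
\end{prp}
\begin{proof}
(1) By \cite{BGK16}, some K-trivial $\alpha$ is computed by no Oberwolfach random sequence. By \cite{Nie05}, $\K(x)\lea\K(x|\alpha)$ for all $x$. Apply (\ref{eq:cons}) to the point mass at $\alpha$.

(2) Take $\alpha=\Omega^Z$. Then $Z\oplus\alpha$ computes $Z'$, and hence $\ch$. Also $\alpha$ is random relative to $Z$, so it is 2-random by Lemma \ref{lmm:Z}. The function $X\mapsto2^{\I(X:\ch)}$ is lower semicomputable relative to $\ch$, and it is $\lambda$-integrable by (\ref{eq:cons}). So it is finite at $\alpha$.
\end{proof}

\subsection{Beyond K-triviality}

We now construct a measure whose typical sequences obey \IP\ but are not K-trivial relative to any 2-random sequence. It is a product of slightly biased coins whose biases are announced late. The squares of the unannounced biases always have a bounded sum, which keeps the information finite. The cost of following the announcements depends on the sum of the biases themselves, which is unbounded.

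In this subsection bits are written $\pm1$, positions are numbered from $0$, and $y(n)$ is the bit of $y$ at position $n$. Let $y_0=\emptyset,y_1,y_2,\dots$ be strings. They \emph{converge} to $\alpha$ if each prefix of $\alpha$ is a prefix of almost all $y_t$. Position $n$ is \emph{rewritten} at step $t$ if $\|y_t\|>n$ and $y_t[n+1]$ is not a prefix of $y_{t-1}$. Given weights $\theta_n\ge0$, the \emph{cost} of the sequence is $\sum_n\theta_nr_n$, where $r_n$ is the number of times that $n$ is rewritten.

\begin{lmm}[\cite{Nie17}]\label{lmm:cost}
Let $(\theta_n)$ be a computable summable sequence of nonnegative rationals. If $\alpha$ is K-trivial relative to $R$, then $R$ computes a sequence of strings of finite cost that converges to $\alpha$.
\end{lmm}

This is Nies's theorem that K-trivial sets obey every additive cost function, relativized to $R$. The cost function here is $(n,s)\mapsto\sum_{n\le i<s}\theta_i$. From an approximation $(\alpha_t)$ obeying it, take $y_t=\alpha_t[t]$. This adds at most $\sum_n\theta_n$ to the cost.

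\paragraph{Construction.}
Let $M_1,M_2,\dots$ be an effective list of oracle machines that print sequences of strings, with each machine listed infinitely often. We define $\theta_t$ at stage $t=0,1,\dots$. Halt $M_j$ just before it completes a string that would raise its cost above $j$. Let $y^{j,R}_t$ be the last string it has printed within $t$ steps on oracle $R$, or $\emptyset$ if there is none. In $t$ steps a machine reads at most $t$ oracle bits and prints strings of length at most $t$. So $y^{j,R}_t$ is determined by $R[t]$ and $\theta_0,\dots,\theta_{t-1}$. For every $R$, the sequence $(y^{j,R}_t)_t$ has cost at most $j$.

For each $j\ge1$ we run a process with parameters
\[
\eta=2^{-j},\qquad a=\frac{\eta^3}{32j},\qquad d=\frac{\eta}{a^2},\qquad N=\frac{32}{\eta a^2}.
\]
Both $d$ and $N$ are integers. Process $j$ visits the root of a complete $N$-ary tree of depth $d$. A visit to a node $v$ consists of the following actions.
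\begin{enumerate}
\item If $v$ is not the root, \emph{assign} it the position $n_v$ equal to the current stage. If $v$ is a leaf, set $\theta_{n_v}=\eta N^{-d}$.
\item If $v$ is not a leaf, visit its children in order, and then \emph{wait} at $v$.
\item If $v$ is not the root, \emph{announce} a sign $\varepsilon_v\in\{\pm1\}$.
\end{enumerate}
Each stage is given to one process, and each process gets infinitely many stages. In a stage, the process makes one assignment, makes one announcement, or checks whether its wait has ended. All weights not set in action 1 are $0$, so $\sum_n\theta_n\le1$.

Suppose $\varepsilon_v$ is announced at stage $t_v$. Let $g_v(R)=y^{j,R}_{t_v}(n_v)$, or $0$ if this string is too short. Choose $\varepsilon_v$ so that
\[
\varepsilon_v\,\E\Bigl[g_v\sum_{v'}\varepsilon_{v'}g_{v'}\Bigr]\le0,
\]
where $v'$ ranges over the earlier siblings of $v$ and the expectation is over uniform $R$. By induction, once all children $v$ of a node have been announced,
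\begin{equation}\label{eq:signs}
\E\Bigl[\Bigl(\sum_v\varepsilon_vg_v\Bigr)^2\Bigr]\le N.
\end{equation}

A string $y$ \emph{passes} a node $u$ if $\|y\|>n_v$ for all descendants $v$ of $u$, and
\[
\sum_{v\text{ child of }u}\varepsilon_v\,y(n_v)\ge aN/2.
\]
The wait at $u$ begins after its last child has been announced. It ends when the set of $R$ such that $y^{j,R}_t$ has passed $u$, at some stage $t$ of this wait, is found to have measure greater than $\eta$. All these steps are computable.

Let $\mu$ be the product measure in which bit $n_v$ has mean $a\varepsilon_v$ if $\varepsilon_v$ is ever announced. Here $a$ is the parameter of the process that $v$ belongs to. All other bits have mean $0$.

\begin{lmm}\label{lmm:wait}
Each process $j$ waits forever at some node $u_j$.
\end{lmm}
\begin{proof}
Suppose process $j$ finishes, and let $u$ be an internal node. By (\ref{eq:signs}), the sum $\sum_v\varepsilon_vg_v$ over the children of $u$ is at least $aN/4$ with probability at most $16/(a^2N)=\eta/2$. So for a set of $R$ of measure at least $\eta/2$, this sum is less than $aN/4$ and some string $y=y^{j,R}_t$ passes $u$ during the wait at $u$. For such $R$, we have $y(n_v)\ne g_v(R)$ for at least $aN/8$ children $v$.

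Take such a child $v$, and a leaf $\ell$ equal to $v$ or below it. Since $n_v\le n_\ell<\|y\|$, the string $y[n_\ell+1]$ is not a prefix of $y^{j,R}_{t_v}$. So position $n_\ell$ is rewritten after stage $t_v$ and no later than the end of the wait at $u$. The sign of $u$ is announced only after that wait. Hence, for fixed $\ell$, these time intervals are disjoint for distinct $v$, and no rewrite is counted twice.

There are $N^{i-1}$ nodes $u$ of depth $i-1$. The leaves at or below one of their children have total weight $\eta N^{-i}$. So the expected cost is at least
\[
\sum_{i=1}^dN^{i-1}\cdot\frac\eta2\cdot\frac{aN}8\cdot\eta N^{-i}=\frac{\eta^2da}{16}=2j.
\]
This contradicts the bound $j$ on the cost.
\end{proof}

\begin{lmm}\label{lmm:indep}
There are sets $A_1,A_2,\dots$ whose union has $\mu$-measure $1$, such that for each $c$,
\[
\sup_\beta\int_{A_c}2^{\I(\alpha:\beta)}d\mu(\alpha)<\infty.
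\]
\end{lmm}
\begin{proof}
Call a position \emph{pending} if it has been assigned but its sign has not been announced. Process $j$ has at most $d$ pending positions at any time, and $da^2=2^{-j}$. So the sum of $a^2$ over all pending positions is always at most $1$.

\emph{Step 1: an upper bound for $\mu$.} Define $\mu_t$ like $\mu$, using only the signs announced before stage $t$. Put $\bar\mu(x)=\sup_{t\ge\|x\|}\mu_t(x)$. This function is lower semicomputable, and $\mu(x)\le\bar\mu(x)$.

Let $x$ be an $n$-bit string drawn from $\mu_n$. For $t\ge n$, the ratio $\mu_t(x)/\mu_n(x)$ is a product of factors $1+a\varepsilon_vx(n_v)$. There is one for each position that is pending at the start of stage $n$ and is announced before stage $t$. These bits are fair and independent under $\mu_n$. So the ratio is a martingale in $t$, with second moment at most $\prod(1+a^2)\le\exp(1)<4$. Doob's $L^2$ inequality gives
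\begin{equation}\label{eq:doob}
\sum_{\|x\|=n}\bar\mu(x)\le4.
\end{equation}

\emph{Step 2: $\Omega$ is random relative to $\mu$-almost every $\alpha$.} The total $\pm1$-valued extensions of the partial computable function $n_v\mapsto\varepsilon_v$ form a nonempty effectively closed set. Every such set has a member $X$ relative to which $\Omega$ is random \cite{DHMN05}. Let $\mu'$ be the product measure in which each assigned position $n_v$ has mean $aX(n_v)$ and all other bits are fair.

The measure $\mu'$ is computable from $X$, so it is the distribution of a sequence computed from $X\oplus R$ with $R$ uniform. By van Lambalgen's theorem, $\Omega$ is random relative to $X\oplus R$ for almost every $R$. This proves the claim for $\mu'$. The measures $\mu$ and $\mu'$ differ only at positions that stay pending forever, where $\sum a^2\le1$. By Kakutani's theorem they have the same null sets.

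\emph{Step 3: the sets $A_c$.} Let $\Omega^\alpha_n$ be the total weight of the programs that halt with oracle $\alpha$ within $n$ steps. It is computable from $\alpha[n]$, and $\Omega^\alpha_0=0$. Put
\[
A_c=\{\alpha:\ \Omega^\alpha-\Omega^\alpha_n\le c\,(\Omega-\Omega_n)\text{ for all }n\}.
\]
If $\Omega$ is random and $\gamma_n$ is a computable nondecreasing sequence of rationals with finite limit $\gamma$, then $(\gamma-\gamma_n)/(\Omega-\Omega_n)$ is bounded \cite{KS01,BL17}. Relativizing this to $\alpha$ and using Step 2 gives $\mu(\bigcup_cA_c)=1$.

Fix $c$. Define $\sigma_0=0$ and $\sigma_n=\min\{\Omega^\alpha_n,\,\sigma_{n-1}+c\delta_n\}$. This sequence is nondecreasing, and for $\alpha\in A_c$,
\[
\sigma_n=\min_{i\le n}\bigl(\Omega^\alpha_i+c(\Omega_n-\Omega_i)\bigr)\ge\Omega^\alpha-c\,(\Omega-\Omega_n).
\]
So $\sigma_n\to\Omega^\alpha$ for $\alpha\in A_c$.

Lay out the programs $p$ that halt with oracle $\alpha$, in order of halting, as consecutive intervals of length $2^{-\|p\|}$ filling $[0,\Omega^\alpha)$. For $n\ge1$, let $w(\alpha[n],x)$ be the length of the part of $[\sigma_{n-1},\sigma_n)$ covered by programs with output $x$. The function $w$ is computable, and $\sum_xw(y,x)\le c\delta_{\|y\|}$. For $\alpha\in A_c$ we have $\sum_nw(\alpha[n],x)\ge2^{-\K(x|\alpha)}$. Therefore
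\[
\int_{A_c}2^{-\K(x|\alpha)}d\mu(\alpha)\le\sum_{y\ne\emptyset}\bar\mu(y)\,w(y,x).
\]
The right side is lower semicomputable in $x$, and by (\ref{eq:doob}) its sum over $x$ is at most $4c$. By the coding theorem it is $O(2^{-\K(x)})$, with a constant depending on $c$. Now apply (\ref{eq:cons}) to the restriction of $\mu$ to $A_c$.
\end{proof}

\begin{thr}\label{thr:beyond}
For $\mu$-almost every $\alpha$, the sequence $\alpha$ obeys \IP, and there is no 2-random $R$ relative to which $\alpha$ is K-trivial.
\end{thr}
\begin{proof}
List the definable sequences as $\beta_1,\beta_2,\dots$, with shortest defining statements of lengths $n_1,n_2,\dots$. Then $\sum_i2^{-n_i}\le1$. By Lemma \ref{lmm:indep}, the sum $\sum_i2^{\I(\alpha:\beta_i)-n_i}$ is integrable on each $A_c$. So it is finite for almost every $\alpha$, and each such $\alpha$ obeys \IP.

Let $E_j$ be the set of $R$ such that $y^{j,R}_t$ passes $u_j$ at some stage of the endless wait at $u_j$. Then $\lambda(E_j)\le2^{-j}$. The oracle $\ch$ can decide whether each wait ends, so it finds $u_j$ from $j$. Thus the sets $E_j$ are uniformly effectively open relative to $\ch$, and a 2-random sequence lies in only finitely many of them.

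Under $\mu$, the sum $\sum_v\varepsilon_v\alpha(n_v)$ over the children of $u_j$ has mean $aN$ and variance at most $N$. It is less than $aN/2$ with probability at most $4/(a^2N)<2^{-j}$. By the Borel--Cantelli lemma, almost every $\alpha$ has the following property: for all large $j$, every sufficiently long prefix of $\alpha$ passes $u_j$.

Suppose such an $\alpha$ is K-trivial relative to $R$. By Lemma \ref{lmm:cost}, some machine with oracle $R$ prints a sequence of finite cost that converges to $\alpha$. For infinitely many $j$, this machine is $M_j$ and its cost is at most $j$. For all large $j$ among these, $y^{j,R}_t$ passes $u_j$ for all large $t$, so $R\in E_j$. Hence $R$ is not 2-random.
\end{proof}

\begin{cor}
Some sequence that obeys \IP\ is not computable from $A\oplus R$ for any K-trivial $A$ and 2-random $R$.
\end{cor}
\begin{proof}
A sequence is K-trivial if and only if it obeys the cost function $(n,s)\mapsto\Omega_s-\Omega_n$, and any random left-c.e.\ real can take the place of $\Omega$ \cite{Nie17}. If $R$ is 2-random, then $\Omega$ is random relative to $R$. Relativizing this characterization shows that every K-trivial $A$ is K-trivial relative to $R$. By \cite{Nie05}, relativized, so is everything computable from $A\oplus R$. Apply Theorem \ref{thr:beyond}.
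\end{proof}

\section{Discussion}
Under \IP, observations with no known algorithm behind them are still the output of an algorithm on a random seed that does not compute the halting sequence. The seed has a fixed part $Z$ and a variable part $R$, and the physical address of the observations bounds the deficiency of $R$. The fixed part cannot be replaced by a K-trivial oracle, even one chosen to suit the observations. Theorem \ref{thr:main} uses mutual information only through (\ref{eq:prefix}), so it holds for any definition that satisfies this inequality. Being computable from an incomplete random seed does not imply \IP: the sequence $Z$ itself has infinite information about $\ch$.

We have not settled whether $\I(\alpha:\ch)<\infty$ alone implies that some incomplete random sequence computes $\alpha$. By Proposition \ref{prp}, such seeds cannot all contain our fixed $Z$.

\end{document}
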